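\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{A Volume Proof for Covert Bits Through Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter hides a message in the timing of packets that enter two stable single-server queues, one observed by a receiver and the other by a warden. For exponential servers, Mukherjee and Ulukus showed that the full timing capacity at a given packet rate is achievable covertly when a secret key of a specified rate is available. We give a short, self-contained proof of this theorem. Decoding and covertness each reduce to the volume of a simplex, and no information density or general coding theorem is needed. The same argument handles general i.i.d.~service times, provided the warden's service law has finite differential entropy and covertness is measured against his output under Poisson traffic.
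\end{abstract}

\section{Introduction}
Alice sends a stream of packets to Bob and to a warden, Willie. Each of them receives it through his own single-server queue, with service rate $\mu_1$ for Bob and $\mu_2$ for Willie. Ordinary traffic is Poisson with rate $\lambda<\min(\mu_1,\mu_2)$. Using a key that she shares with Bob, Alice wants to time the packets so that Bob can read a message while Willie cannot distinguish his observation from ordinary traffic. The main theorem of Mukherjee and Ulukus \cite{MU} states that, for exponential servers, she can do so at any rate below $\lambda\log(\mu_1/\lambda)$, with any key rate above $\max(0,\lambda\log(\mu_2/\mu_1))$.

The proof in \cite{MU} combines three results: the coding theorem for general channels \cite{VH}, the resolvability theorem \cite{HV}, and the evaluation of the information density of a queue in \cite{AV}. The last of these requires the output law of the queue, which Burke's theorem \cite{Burke} supplies in equilibrium. General servers are then treated by invoking two further capacity bounds from \cite{AV}.

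We show that the rates can be obtained without knowing the output law of either queue. Fix Bob's $n$ departure times, and consider the inputs that explain them with total service time at most about $n/\mu_1$. After a volume-preserving change of variables, these inputs form a simplex of volume about $(e/\mu_1)^n$. A Poisson codeword has density about $(\lambda/e)^n$, so a wrong codeword falls in this set with probability about $(\lambda/\mu_1)^n$. This gives the message rate. Willie's observation lies in a second simplex, of volume about $(e/\lambda)^n$. One codeword spreads its output over a volume of about $e^{nh}$, where $h$ is the differential entropy of a service time. The ratio of these two volumes is the number of codewords needed for covertness, which gives the key rate.

Both estimates apply directly to queues that start empty, and neither uses memoryless service. Hence one argument, based on the law of large numbers and the Cauchy--Schwarz inequality, replaces all five of the results above. For general servers it requires $h$ to be finite, and it yields the region derived in the proof of \cite[Theorem~2]{MU}. Section~\ref{sec:results} explains how this differs from the printed statement.

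\emph{Related Work:} Covert communication over Gaussian and discrete memoryless channels typically obeys a square-root law \cite{Bash,Bloch}. As \cite{MU} observes, positive rates are possible here because the innocent input is itself random, as in the stealth problem of \cite{HK}. Reference \cite{Soltani} obtains a positive covert rate through an exponential queue by keeping the whole codebook secret. We use the keyed Poisson codebook of \cite{MU}, without its dummy message.

For communication without a warden, \cite{SV06} and \cite{Coleman} give simplified proofs of the capacity of the exponential server, and \cite{FGZ} treats a hard packet budget. The achievability arguments of \cite{AV,SV06,FGZ} go through an explicit output law, obtained from a suitable random initial backlog. Decoding by total service time is due to Sundaresan and Verd\'u \cite{SV00}, who showed that it also works for non-exponential servers. Our decoder is a threshold version of theirs.

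Our change of variables uses the dual service times studied by Draief, Mairesse and O'Connell \cite{DMO}. Simplex volumes appear in the rate-distortion theory of Poisson processes in \cite{SMP}. Truncating a density and bounding a variance is the standard route to soft covering \cite{Hayashi,Cuff}. Our contribution is to bound Bob's error directly in the dual coordinates and to carry out Willie's covering against volume, which removes the output laws from both estimates.

\section{System Model}
Both queues are first-in first-out and empty at time zero. If Alice sends $n$ packets at times $x_1\le\dots\le x_n$, then Bob and Willie observe the departure times
\begin{equation}\label{eq:queue}
\begin{aligned}
Y_k&=\max(x_k,Y_{k-1})+S_k, & Y_0&=0,\\
Z_k&=\max(x_k,Z_{k-1})+T_k, & Z_0&=0,
\end{aligned}
\end{equation}
respectively. The service times $(S_k)$ and $(T_k)$ are non-negative i.i.d.~sequences with means $1/\mu_1$ and $1/\mu_2$, independent of the message, the key and the encoder. This is the model of \cite{MU}, written in terms of times rather than gaps.

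Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. We allow a codeword to have negative entries, with the understanding that packet $k$ is sent at time $x_k^+$. This leaves \eqref{eq:queue} unchanged. Logarithms are natural.

\begin{Def}\label{def:code}
A code consists of a possibly stochastic encoder and a decoder. The encoder maps a message $W\in\{1,\dots,M\}$ and a key $K\in\{1,\dots,L\}$, independent and uniform, to $n$ sending times. The decoder maps $(Y,K)$ to an estimate $\hat W$. Given reference laws $Q_n$, the pair $(R,R_K)$ is \emph{achievable at output rate $\lambda$} if there are codes, for all large $n$, with $\Ex Y_n\le n/\lambda$ and
\begin{gather}
\liminf_{n\to\infty}\frac{\log M}{n/\lambda}\ge R,\qquad
\limsup_{n\to\infty}\frac{\log L}{n/\lambda}\le R_K,\label{eq:rates}\\
\Prob(\hat W\ne W)\to0,\qquad \|P_Z-Q_n\|_1\to0.
\end{gather}
\end{Def}

Both rates are thus in nats per second.\footnote{The definitions in \cite{MU} print $n\lambda$ for the duration and divide $\log L$ by $n$. We read both as $n/\lambda$. This is what the units require, since the proofs there add $R$ to $R_K$ and compare the sum with $\lambda\log(\mu_2/\lambda)$.}

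There are two natural choices of $Q_n$. The \emph{innocent law} is the law of $Z$ when the input is a Poisson process of rate $\lambda$. The \emph{Poisson law} is the law under which the gaps $Z_k-Z_{k-1}$ are i.i.d.~exponential with rate $\lambda$. Reference \cite{MU} identifies the two, as one may for an exponential server in equilibrium. They differ for a queue that starts empty, so we prove the main theorem for both.

\section{Main Results}\label{sec:results}
The first result is the main theorem of \cite{MU}.

\begin{Theo}\label{th:exp}
Let both servers be exponential, and let $0<\lambda<\min(\mu_1,\mu_2)$. With either the innocent law or the Poisson law as reference, $(R,R_K)$ is achievable at output rate $\lambda$ whenever
\begin{align}
0\le R&<\lambda\log\frac{\mu_1}{\lambda},\\
R_K&>\max\left(0,\lambda\log\frac{\mu_2}{\mu_1}\right).
\end{align}
\end{Theo}

For general servers the appropriate reference is the innocent law. Indeed, if every service takes at least $c>0$ seconds, then no input can make the departures look Poisson. Let $e_{\mu_2}$ denote the exponential law with rate $\mu_2$.

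\begin{Theo}\label{th:gen}
Let Bob and Willie have service laws $P_B$ and $P_W$ with means $1/\mu_1$ and $1/\mu_2$. Suppose that $D(P_W\|e_{\mu_2})<\infty$ and $0<\lambda<\min(\mu_1,\mu_2)$. With the innocent law as reference, $(R,R_K)$ is achievable at output rate $\lambda$ whenever
\begin{align}
0\le R&<\lambda\log\frac{\mu_1}{\lambda},\\
R_K&>\max\left(0,\lambda\log\frac{\mu_2}{\mu_1}+\lambda D(P_W\|e_{\mu_2})\right).\label{eq:genkey}
\end{align}
\end{Theo}

The statement of \cite[Theorem~2]{MU} has $R+R_K$ on the left of \eqref{eq:genkey}. We take this to be a misprint and do not claim that version. Eliminating the dummy rate from the two conditions in the proof given there yields \eqref{eq:genkey}, which also agrees with Theorem~\ref{th:exp} when $P_W=e_{\mu_2}$.

\section{Proofs of Theorems \ref{th:exp} and \ref{th:gen}}
We use two facts about volume. First, a map of $\mathbb{R}^n$ that sends each coordinate $u_k$ to $\pm u_k$ plus a continuous function of the earlier coordinates is a volume-preserving bijection, by Fubini's theorem. The same holds with ``later'' in place of ``earlier''. We call such maps \emph{shears}. Second, for $\nu,\varepsilon>0$, the simplex
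\[
\Delta_\nu=\Big\{u\in[0,\infty)^n:\ \sum_k u_k\le(1+\varepsilon)n/\nu\Big\}
\]
satisfies
\begin{equation}\label{eq:simplex}
\vol\Delta_\nu=\frac{((1+\varepsilon)n/\nu)^n}{n!}\le\left(\frac{e^{1+\varepsilon}}{\nu}\right)^n.
\end{equation}

\subsection{Proof of Theorem \ref{th:exp}}
Let $p$ be the density of $T_1$, and put
\[
h=-\Ex\log p(T_1),\quad a=\log\frac{\mu_1}{\lambda},\quad b=\log\frac e\lambda-h.
\]
Since $h=\log(e/\mu_2)$, the hypotheses read
\begin{equation}\label{eq:hyp}
0\le R<\lambda a,\qquad R_K>\lambda\max(0,b-a).
\end{equation}

\noindent\textbf{Encoding:} Take
\[
M=\lceil e^{n(a-3\varepsilon)}\rceil,\qquad L=\lceil e^{n(b-a+6\varepsilon)}\rceil,
\]
with $\varepsilon>0$ fixed and small enough for \eqref{eq:rates} to hold. To each message--key pair assign an independent copy of the codeword
\[
X_k=\xi_1+\dots+\xi_k-\tau,\qquad 1\le k\le n.
\]
Here the $\xi_i$ are i.i.d.~exponential with rate $\lambda$, and $\tau$ is an independent head start. We take $\tau=0$ for the innocent law, and $\tau$ exponential with rate $\mu_2-\lambda$ for the Poisson law. Given $\tau$, the density of $X$ is
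\begin{equation}\label{eq:density}
\lambda^ne^{-\lambda(x_n+\tau)}\,\mathbf 1\{-\tau\le x_1\le\dots\le x_n\},
\end{equation}
so its unconditional density is at most $\lambda^ne^{-\lambda x_n}$.

Until we fix a codebook, all probabilities include its random choice, and $X$ denotes the transmitted word. Unrolling \eqref{eq:queue} gives
\[
Y_n=\max_{1\le k\le n}\,(X_k^++S_k+\dots+S_n).
\]
By the strong law, the $k$th term is almost surely $k/\lambda+(n-k)/\mu_1+o(n)$, uniformly in $k\le n$. Since $\lambda<\mu_1$, the main part is largest at $k=n$. The same applies to Willie, so
\begin{equation}\label{eq:lln}
Y_n/n\to1/\lambda,\qquad Z_n/n\to1/\lambda
\end{equation}
almost surely. The first limit also holds in $L^1$, because $Y_n/n$ is dominated by the uniformly integrable averages $\frac1n\sum_{k}(\xi_k+S_k)$.

\smallskip
\noindent\textbf{Decodability:} For $x,y\in\mathbb{R}^n$ define $r=r(x,y)$ by
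\[
r_k=\min(y_k,x_{k+1})-x_k\quad(k<n),\qquad r_n=y_n-x_n.
\]
In a queue, $r_k$ is the time that packet $k$ spends as the last one in line. The key point is that, \emph{for fixed $y$, the map $x\mapsto r(x,y)$ is a shear.}

If $y$ is the output of a queue with input $x$ and service times $s_k$, then every $r_k$ is non-negative and
\begin{equation}\label{eq:work}
\sum_{k=1}^n r_k=x_1^-+\sum_{k=1}^n s_k.
\end{equation}
Indeed, $\min(u,v)+\max(u,v)=u+v$ gives
\[
r_k-s_{k+1}=(y_k-x_k)-(y_{k+1}-x_{k+1})
\]
for $k<n$. These terms telescope, and $y_1-x_1=x_1^-+s_1$.

Say that $x$ \emph{fits} $y$ if
\[
r(x,y)\in\Delta_{\mu_1}\quad\text{and}\quad x_n\ge(1-\varepsilon)n/\lambda.
\]
Among the $M$ codewords belonging to his key, Bob selects the unique one that fits $Y$, and guesses arbitrarily if there is no unique one. By \eqref{eq:work} and the law of large numbers, the transmitted word fits with probability tending to one.

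Every other codeword is independent of $Y$. The words that fit a given $y$ occupy volume at most $\vol\Delta_{\mu_1}$, and on them the codeword density is at most $\lambda^ne^{-(1-\varepsilon)n}$. By \eqref{eq:simplex}, some wrong word therefore fits with probability at most
\[
(M-1)\,\lambda^ne^{-(1-\varepsilon)n}\left(\frac{e^{1+\varepsilon}}{\mu_1}\right)^n\le e^{-\varepsilon n}.
\]
Hence $\Prob(\hat W\ne W)\to0$.

\smallskip
\noindent\textbf{Covertness:} For a fixed input $x$, the map from Willie's departure times to his service times is a shear. Thus $Z$ has conditional density
\[
f_x(z)=\prod_{k=1}^n p\big(z_k-\max(x_k,z_{k-1})\big),\qquad z_0=0.
\]
List the codewords as $X^1,\dots,X^N$, where $N=ML\ge e^{n(b+3\varepsilon)}$. Given the codebook, Willie sees the density $F=\frac1N\sum_jf_{X^j}$. We show that $F$ is close to its mean $q=\Ex f_X$.

Let $C$ be the set of $z$ whose vector of gaps $(z_k-z_{k-1})_k$ lies in $\Delta_\lambda$, and let $\gamma=e^{-n(h-\varepsilon)}$. By \eqref{eq:simplex}, $\gamma\vol C\le e^{n(b+2\varepsilon)}$. Truncate the densities by setting
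\[
g_x=f_x\,\mathbf 1_C\,\mathbf 1\{f_x\le\gamma\},\qquad G=\frac1N\sum_jg_{X^j}.
\]
The expected mass removed is
\[
\alpha_n=\Prob\big(Z\notin C\text{ or }f_X(Z)>\gamma\big).
\]
This tends to zero by \eqref{eq:lln} and the law of large numbers for $\log f_X(Z)=\sum_k\log p(T_k)$.

For each $z$, the value $G(z)$ is an average of $N$ i.i.d.~variables in $[0,\gamma]$ with mean at most $q(z)$. Its variance is therefore at most $\gamma q(z)/N$. The triangle and Cauchy--Schwarz inequalities give
\begin{align}
\Ex\|F-q\|_1&\le2\alpha_n+\Ex\|G-\Ex G\|_1\nonumber\\
&\le2\alpha_n+\int_C\sqrt{\gamma q(z)/N}\,dz\nonumber\\
&\le2\alpha_n+\sqrt{\gamma\vol(C)/N}\nonumber\\
&\le2\alpha_n+e^{-\varepsilon n/2}\to0.
\end{align}

\noindent\textbf{Fixing the code:} For each codebook, add its error probability, its distance $\|F-q\|_1$, and its value of $\Ex|Y_n/n-1/\lambda|$. We have shown that this sum has mean $\eta_n\to0$. Fix a codebook for which it is at most $\eta_n$.

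To meet the deadline exactly, let Alice send all packets at time zero with probability $\theta_n=\eta_n/(1/\lambda-1/\mu_1)$, and use the codebook otherwise. For large $n$ we have $\theta_n\le1$ and
\[
\frac{\Ex Y_n}{n}\le(1-\theta_n)\Big(\frac1\lambda+\eta_n\Big)+\frac{\theta_n}{\mu_1}\le\frac1\lambda.
\]
The error probability and the distance each grow by at most $2\theta_n\to0$. Definition~\ref{def:code} is thus satisfied with reference density $q$. For $\tau=0$, this is the innocent law by definition, and the proof for that reference is complete.

\smallskip
\noindent\textbf{The Poisson reference:} Write $\mu=\mu_2$, and let $\tau$ be exponential with rate $\mu-\lambda$. It remains to check that $q$ is the Poisson law. This is Burke's theorem, since the head start produces the geometric initial batch used in \cite{SV06}. For completeness we derive it from the same shear, as a finite version of the duality in \cite{DMO}.

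Averaging \eqref{eq:density} over $\tau$ shows that $X$ has density
\[
(1-\lambda/\mu)\,\lambda^ne^{-\lambda x_n-\mu x_1^-}
\]
on $x_1\le\dots\le x_n$. Multiply this by $f_x(z)$, which equals $\mu^ne^{-\mu\sum_ks_k}$ when all $s_k=z_k-\max(x_k,z_{k-1})$ are non-negative and vanishes otherwise. The product is nonzero exactly when $0\le z_1\le\dots\le z_n$ and $r=r(x,z)\in[0,\infty)^n$. By \eqref{eq:work} and $x_n=z_n-r_n$, it then equals
\[
\lambda^ne^{-\lambda z_n}\cdot(\mu-\lambda)e^{-(\mu-\lambda)r_n}\prod_{k<n}\mu e^{-\mu r_k}.
\]
Integrating over $x$ is the same as integrating over $r$. This leaves $q(z)=\lambda^ne^{-\lambda z_n}$ on $0\le z_1\le\dots\le z_n$, which is the Poisson law. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:gen}}
Since $D(P_W\|e_{\mu_2})$ is finite, $P_W$ has a density $p$, and the logarithm of $p(T_1)/(\mu_2e^{-\mu_2T_1})$ is integrable. As $\Ex T_1=1/\mu_2$, it follows that $\log p(T_1)$ is integrable and
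\[
h=\log\frac{e}{\mu_2}-D(P_W\|e_{\mu_2}).
\]
Hence $b-a=\log(\mu_2/\mu_1)+D(P_W\|e_{\mu_2})$, and the hypotheses are again \eqref{eq:hyp}. From \eqref{eq:hyp} onward, the proof for the innocent law used only that the service times are i.i.d.~with the stated means and that $\log p(T_1)$ is integrable. It therefore applies unchanged. \hfill$\blacksquare$

\section{Conclusions}
The covert rates of Mukherjee and Ulukus for stable exponential queues follow from the volumes of two simplices. One contains, in dual coordinates, the inputs that could explain Bob's observation. The other contains Willie's observation. With the innocent law as reference, Bob's i.i.d.~service times enter only through their mean, and Willie's only through their mean and their finite differential entropy. This is why general servers need no separate argument.

\end{document}
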